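\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\mathrm{d}}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\em #1.} }{\hfill$\Box$\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\step}[2]{\par\smallskip\noindent{\sc Step #1} ({\em #2}).}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]

\begin{document}
\title{\bf Optimal Bregman quantization for $r<2$: a critical exponent for the uniqueness of Bregman means and medians}
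\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\phi_F$ be the Bregman divergence of a $C^2$ function $F$ with positive definite Hessian on an open convex subset of $\R^d$, and let $0<r<2$. Boutoille and Pag\`es left open whether $x\mapsto \E\,\phi_F(X,x)^{r/2}$ has a unique minimizer. We show that the answer is governed by an explicit exponent $r_F\in[1,2]$. If $r>r_F$, there is exactly one minimizer for every distribution satisfying the natural moment assumption. If $r<r_F$, some distribution with at most $d+1$ atoms has several. For $r\ge r_F$, under the same moment assumption, optimal quantizers exist at every level with no boundary condition on $F$. The exponent is $1$, in every dimension, for the Kullback--Leibler, Itakura--Saito and LogDet divergences and for the quantum relative entropy, and their medians ($r=1$) are unique as well. Finally, for $C^4$ generators on $\R$ and $1\le r<2$, all compactly supported $\log$-concave densities have unique stationary quantizers at all levels if and only if $\log F''$ is affine.
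\end{abstract}

\section{Introduction}

Many data sets are better compared by a divergence than by a norm: histograms by the Kullback--Leibler divergence, spectra by the Itakura--Saito divergence, covariance matrices by the LogDet divergence. These are all Bregman divergences,
\[
\phi_F(\xi,x)=F(\xi)-F(x)-\ip{\nabla F(x)}{\xi-x},
\]
where $F$ is strictly convex on an open convex set $U\subset\R^d$. Their use in clustering rests on the fact that $\E\,\phi_F(X,x)$ is minimal at $x=\E X$ and nowhere else, whatever $F$ is \cite{BMDG}. Fischer \cite{Fischer} proved the existence of optimal quantizers for this loss under a condition at the boundary of $U$. Boutoille and Pag\`es \cite{BP} then developed an $L^r$ theory in the spirit of \cite{GL}, with the loss $\phi_F^{r/2}$. For $r\ge2$, and under suitable conditions on $F$, they obtain optimal quantizers at every level and a unique one at level one, the $(r,\phi_F)$-mean. The asymptotics of the error are studied in \cite{BPZ}.

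Much less is known for $r<2$. This range contains $r=1$, the analogue of the geometric median and of $k$-medians, and it is the range used to lower the weight of outlying data \cite{KW}. The Euclidean picture is classical. The $L^r$-mean is unique for $r>1$, it is unique for $r=1$ unless the distribution lies on a line \cite{MD}, and uniqueness fails for $r<1$. The convexity argument behind it does not carry over: $\phi_F(\xi,x)$ is convex in the dual variable $\nabla F(x)$, but its power $r/2<1$ need not be. Proposition~7.1 of \cite{BP} gives existence at level one, assuming a bounded Hessian, a boundary condition and a negative moment. The remarks that follow it state uniqueness as an open question. Kobayashi and Watanabe \cite{KW} show that the natural fixed point iteration decreases the loss, which does not exclude non-global minima.

We answer this question in every dimension, for $C^2$ generators with positive definite Hessian. The answer is a threshold, $r_F=2-1/\kappa_F\in[1,2]$, where $\kappa_F$ is the best constant in the matrix inequality
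\[
\E\,\frac{(Z-x)(Z-x)^{\top}}{2\phi_F(Z,x)}\;\preceq\;\kappa_F\,\nabla^2F(x)^{-1},\qquad x=\E Z,
\]
over all finitely valued random vectors $Z$ in $U$. For $r_F<r<2$, every distribution with the natural moment has a unique $(r,\phi_F)$-mean, and the stationarity equation has no other solution. For $r<r_F$, uniqueness fails, even among smooth densities (Theorem~\ref{thm:main}). The reason is a hidden convexity. Exactly when $r\ge r_F$, the functions lying above some $(F-\ell)^{r/2}$, with $\ell$ an affine minorant of $F$, form a convex set (Theorem~\ref{thm:convex}). This also gives optimal quantizers at all levels for $r_F\le r<2$, with no condition at the boundary of $U$ or at infinity (Theorem~\ref{thm:levels}).

The threshold can be computed. It takes its least value $1$ for the three divergences above and for the quantum relative entropy. For these four divergences the median is unique even for collinear data, unlike the Euclidean median. On an interval, the median of every distribution is unique if and only if $(F'')^{-1/3}$ is strictly concave. At the other extreme, $r_F=2$ for the exponential and SoftPlus divergences.

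Our second main result concerns Trushkin's theorem \cite{Trushkin,Kieffer}, by which a $\log$-concave density on the line has a single stationary quantizer at each level. For $r=2$ it is extended in \cite{BP} to generators with $\log$-concave second derivative. We show that for $1\le r<2$, among $C^4$ generators on $\R$, it survives only for the quadratic and exponential ones (Theorem~\ref{thm:trushkin}).

Section~\ref{sec:def} fixes the notation and defines $r_F$. Sections~\ref{sec:one} and~\ref{sec:levels} treat level one and higher levels. Section~\ref{sec:ex} computes $r_F$ for the usual divergences, and Section~\ref{sec:line} deals with $\log$-concave densities.

\section{Definitions and first properties}\label{sec:def}

\subsection{Distortion functions and the critical exponent}

Throughout, $U\subset\R^d$ is nonempty, open and convex, $F\in C^2(U)$, and $\nabla^2F(x)$ is positive definite for every $x\in U$. We write
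\[
\phi=\phi_F,\qquad \phi_x=\phi(\cdot,x),\qquad \ip{u}{v}_x=\ip{\nabla^2F(x)u}{v},\qquad |v|_x^2=\ip vv_x .
\]
The exponent $r$ lies in $(0,2)$, and $p=r/2$. A distribution $P$, with $X\sim P$, is {\em admissible} if $P(U)=1$ and $\E(|X|\vee|F(X)|)^{p}<\infty$. Its distortion function at level $n$ is
\[
G_{r,n}(x_1,\dots,x_n)=\E\min_{1\le i\le n}\phi(X,x_i)^{p},\qquad (x_1,\dots,x_n)\in U^n .
\]
A minimizer is an {\em optimal $n$-quantizer}. For $n=1$ it is called an {\em $(r,\phi)$-mean}, and a {\em median} if $r=1$. A {\em Voronoi partition} is a Borel partition $(C_i)$ of $U$ such that $\phi_{x_i}=\min_j\phi_{x_j}$ on $C_i$. A random vector is {\em simple} if it takes finitely many values, all in $U$.

\begin{dfn}[Critical exponent]
For $x\in U$ and $v\in\R^d$, let
\[
R_{x,v}(\xi)=\frac{\ip{v}{\xi-x}_x^2}{2\phi(\xi,x)}\quad(\xi\ne x),\qquad R_{x,v}(x)=0 .
\]
We set
\begin{equation}\label{eq:kappa}
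\kappa_F=\sup\big\{\E R_{x,v}(Z):\ x\in U,\ |v|_x=1,\ Z\text{ simple},\ \E Z=x\big\},\qquad r_F=2-\frac1{\kappa_F}.
\end{equation}
\end{dfn}

Taking $Z=x\pm\ve v$ with $\ve\to0$ shows that $\kappa_F\in[1,\infty]$, so $r_F\in[1,2]$. The condition $r\ge r_F$ is the same as $2(1-p)\kappa_F\le1$.

\subsection{Properties used in the proofs}

\head{P1.} {\em Gaps.} Call {\em gap} a nonnegative function on $U$ of the form $F-\ell$ with $\ell$ affine, and let $\G$ be the set of gaps. Each $\phi_x$ is a gap, and a gap that vanishes at $x\in U$ equals $\phi_x$. Two gaps differ by an affine function. Hence, for $\psi\in\G$ and $Z$ simple with mean $x$,
\begin{equation}\label{eq:bv}
\E\,\psi(Z)=\E\,\phi(Z,x)+\psi(x).
\end{equation}

\head{P2.} {\em Projection.} Let $K\subset U$ be compact and convex, let $z\in U\setminus K$, and let $y$ minimize $\phi_z$ on $K$. Then
\[
\phi_z(\xi)-\phi_y(\xi)=\phi_z(y)+\ip{\nabla\phi_z(y)}{\xi-y}>0,\qquad \xi\in K.
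\]
So if $P(K)=1$, then $G_{r,n}$ attains its infimum over $U^n$ on $K^n$, and all $(r,\phi)$-means lie in $K$.

\head{P3.} {\em Compactness.} Let $(A_k)$ be affine functions with $\sup_kA_k(\xi)<\infty$ for each $\xi\in U$. Then a subsequence either converges to an affine function or tends to $-\infty$ at every point of $U$. Indeed, fix $x\in U$. If $A_k(x)$ is bounded along a subsequence, the upper bounds at the points $x\pm\ve e_j$ bound the slopes. Otherwise $A_k(x)\to-\infty$, and it suffices to write any $\xi\in U$ as $(1-s)x+s\xi'$ with $\xi'\in U$ and $0<s<1$.

By Fatou's lemma, it follows that for admissible $P$ the functional $\E\min_i\psi_i(X)^p$ attains its infimum on $\G^n$. The components of a minimizing sequence that tend to $+\infty$ are simply replaced by arbitrary gaps.

\head{P4.} {\em Separation.} Let $f:U\to\R$.

$(a)$ If $\E f(Z)\le F(\E Z)$ for all simple $Z$, there is an affine $\ell$ with $f\le\ell\le F$ on $U$.

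$(b)$ If $x\in U$ and $\E f(Z)\le0$ for all simple $Z$ with mean $x$, there is a linear form $L$ with $f(\xi)\le L(\xi-x)$ on $U$.

\noindent In both cases, the concave function $\hat f(y)=\sup\{\E f(Z):Z\text{ simple},\ \E Z=y\}\ge f(y)$ is finite at one point of the open set $U$, hence on all of $U$. For $(a)$, separate its hypograph from the strict epigraph of $F$. For $(b)$, take a supergradient at $x$.

\head{P5.} {\em Differentiability.} Let $r\ge1$. For $x$ in a compact subset of $U$, convexity in $\xi$ gives $\phi(\xi,x)\ge c\min(|\xi-x|^2,|\xi-x|)$ with $c>0$. Hence $\phi(\xi,x)^{p-1}|\xi-x|\le C(1+|\xi|^p)$. Also $\nabla_x\phi(\xi,x)=-\nabla^2F(x)(\xi-x)$. By dominated convergence,
\begin{equation}\label{eq:grad}
\nabla_{x_i}G_{r,n}=-p\,\nabla^2F(x_i)\int_{C_i}\phi(\xi,x_i)^{p-1}(\xi-x_i)\,P(\dd\xi)
\end{equation}
for admissible $P$, in two cases: when $n=1$ and $r>1$, and when $P$ has a density and the $x_i$ are distinct. The integrand is always taken to be $0$ at $\xi=x_i$.

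\head{P6.} {\em Stability of $\kappa_F$.} Restricting $F$ to an affine subspace, or to a smaller open convex set, does not increase $\kappa_F$. The inequality $(\sum a_i)^2/\sum b_i\le\sum a_i^2/b_i$ shows that $\kappa_{F_1+F_2}\le\max(\kappa_{F_1},\kappa_{F_2})$. Its integral form shows that convolution with a compactly supported probability density (on a correspondingly smaller domain) does not increase $\kappa_F$. For the same reason, an additive generator $F(x)=\sum_if_i(x_i)$ on a product of intervals has $r_F=\max_ir_{f_i}$.

\section{Optimal $(r,\phi_F)$-quantization at level $n=1$}\label{sec:one}

\subsection{Main result}

\begin{thm}[Uniqueness threshold]\label{thm:main}
Let $r\in(0,2)$.

\smallskip\noindent$(a)$ If $r>r_F$, every admissible $P$ has exactly one $(r,\phi)$-mean. It lies in the convex hull of the support of $P$, and it is the only solution in $U$ of the master equation
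\begin{equation}\label{eq:master}
\E\big[\phi(X,x)^{p-1}(X-x)\big]=0 .
\end{equation}

\noindent$(b)$ If $r<r_F$, there is a distribution on $U$ with at most $d+1$ support points that has at least two $(r,\phi)$-means. There is also such a distribution with a $C^\infty$ density of compact support in $U$.

\smallskip\noindent$(c)$ If $r=r_F$, every admissible $P$ has an $(r,\phi)$-mean. It is unique provided the supremum in \eqref{eq:kappa} is not attained.
\end{thm}

\head{Remark.} At $r=r_F$ both behaviours occur: compare the Euclidean and Kullback--Leibler medians (Section~\ref{sec:ex}). We do not claim that the condition in $(c)$ is necessary in general.

\subsection{The toolbox: hidden convexity}

\begin{thm}\label{thm:convex}
For $r\in(0,2)$, the following are equivalent.

\smallskip\noindent$(i)$ $r\ge r_F$.

\smallskip\noindent$(ii)$ For every simple $Z$ with mean $x$ and every $\psi\in\G$,
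\begin{equation}\label{eq:interp}
\E\,\phi(Z,x)\le\E\big[\phi(Z,x)^{1-p}\,\psi(Z)^{p}\big].
\end{equation}
$(iii)$ For all $\psi_0,\psi_1\in\G$ and $t\in[0,1]$, there is $\psi_t\in\G$ with $\psi_t^p\le(1-t)\psi_0^p+t\psi_1^p$ on $U$.
\end{thm}

Property $(iii)$ says that the loss is convexlike in the sense of Fan \cite{Fan}. The proof uses two lemmas. The first is about a smoothed Weiszfeld iteration \cite{Weiszfeld}, whose descent property is Theorem~1 of \cite{KW}. As in the mountain pass arguments of \cite{LP,BP}, uniqueness will come from the stability of all stationary points.

\begin{lem}\label{lem:weisz}
Let $r\ge r_F$, $\xi_1,\dots,\xi_m\in U$, $c_1,\dots,c_m>0$ and $\ve>0$. For $\psi\in\G$, put
\[
J(\psi)=\sum_ic_i(\psi(\xi_i)+\ve)^p,\qquad \omega_i(\psi)=c_i(\psi(\xi_i)+\ve)^{p-1},\qquad T\psi=\frac{\sum_i\omega_i(\psi)\,\xi_i}{\sum_i\omega_i(\psi)} .
\]
The map $\tau:x\mapsto T\phi_x$ has exactly one fixed point $x_*$ in $U$. All its orbits converge to $x_*$, and $J(\psi)\ge J(\phi_{x_*})$ for every $\psi\in\G$.
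\end{lem}

\begin{pf}
By the concavity of $s\mapsto s^p$ and by \eqref{eq:bv},
\begin{equation}\label{eq:descent}
J(\phi_{T\psi})-J(\psi)\le p\sum_i\omega_i(\psi)\big(\phi_{T\psi}(\xi_i)-\psi(\xi_i)\big)=-p\,\psi(T\psi)\sum_i\omega_i(\psi)\le0 .
\end{equation}

The map $\tau$ is $C^1$. Let $x$ be a fixed point, and let $Z$ take the values $\xi_i$ with probabilities proportional to $\omega_i(\phi_x)$. Then $\E Z=x$, and differentiation gives
\[
D\tau(x)v=(1-p)\,\E\,\frac{\ip v{Z-x}_x\,(Z-x)}{\phi(Z,x)+\ve}.
\]
This operator is self-adjoint and nonnegative for $\ip\cdot\cdot_x$. With $\theta=\max_i\frac{\phi(\xi_i,x)}{\phi(\xi_i,x)+\ve}<1$,
\[
\ip{v}{D\tau(x)v}_x\le2(1-p)\,\theta\,\E R_{x,v}(Z)\le\theta\,|v|_x^2 .
\]
So $\tau$ is a contraction near each of its fixed points.

After one step, an orbit stays in the compact set $\conv\{\xi_1,\dots,\xi_m\}$. Since $J$ is nonincreasing along the orbit, a cluster point $z$ satisfies $J(\phi_{\tau(z)})=J(\phi_z)$. By \eqref{eq:descent}, $\phi(\tau(z),z)=0$. Thus $z$ is fixed, hence attracting, and the orbit converges to it.

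The basins of the fixed points therefore partition the connected set $U$ into open sets, so there is only one fixed point $x_*$. Finally, following the orbit of $T\psi$ gives $J(\psi)\ge J(\phi_{T\psi})\ge J(\phi_{x_*})$.
\end{pf}

\begin{lem}\label{lem:obstruction}
Let $r<r_F$. There are points $\xi_1,\dots,\xi_m,x,y\in U$, with $m\le d+1$, and $t\in(0,1)$, such that no gap $\psi$ satisfies
\[
\psi(\xi_i)^p\le(1-t)\phi(\xi_i,x)^p+t\phi(\xi_i,y)^p\qquad\text{for all }i .
\]
\end{lem}

\begin{pf}
Choose $x$, $v$ with $|v|_x=1$, and a simple $Z$ with mean $x$, such that $2(1-p)\E R_{x,v}(Z)>1$. Conditioning on $\{Z\neq x\}$ keeps these properties. The laws with mean $x$ on a given finite set form a polytope whose vertices have at most $d+1$ atoms. So we may assume that $Z$ takes $m\le d+1$ values $\xi_i$, all different from $x$.

For small $s$, let
\[
j(s)=\E\big[\phi(Z,x)^{1-p}\phi(Z,x+sv)^p\big],\qquad V(s)=\E\big[\phi(Z,x)^{1-p}\phi(Z,x+sv)^{p-1}(Z-x-sv)\big].
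\]
Then $j'(s)=-p\ip v{V(s)}_{x+sv}$. Moreover $V$ is $C^1$, $V(0)=0$ and
\[
\ip v{V'(0)}_x=2(1-p)\E R_{x,v}(Z)-1>0 .
\]
Hence $j(s)<j(0)$ for some small $s>0$. Put $y=x+sv$ and $M_t=((1-t)\phi_x^p+t\phi_y^p)^{1/p}$. The derivative of $\E M_t(Z)$ at $t=0$ is $(j(s)-j(0))/p<0$. So, for small $t>0$ and every gap $\psi$, \eqref{eq:bv} gives $\E M_t(Z)<\E\,\phi(Z,x)\le\E\,\psi(Z)$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:convex}]
$(i)\Rightarrow(ii)$. Let $Z$ take the values $\xi_i$ with probabilities $q_i>0$. Apply Lemma~\ref{lem:weisz} with $c_i=q_i(\phi(\xi_i,x)+\ve)^{1-p}$. Then $\omega_i(\phi_x)=q_i$, so $x$ is the fixed point, and $J(\phi_x)\le J(\psi)$. Letting $\ve\to0$ gives \eqref{eq:interp}.

$(ii)\Rightarrow(iii)$. Put $M=((1-t)\psi_0^p+t\psi_1^p)^{1/p}$, and let $Z$ be simple with mean $x$. By \eqref{eq:interp} for $\psi_0$ and $\psi_1$, and by H\"older's inequality,
\[
\E\,\phi(Z,x)\le\E\big[\phi(Z,x)^{1-p}M(Z)^p\big]\le\big(\E\,\phi(Z,x)\big)^{1-p}\big(\E M(Z)\big)^p .
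\]
Thus $\E M(Z)\ge\E\,\phi(Z,x)=\E F(Z)-F(x)$. By {\bf P4}$(a)$ there is an affine $\ell$ with $F-M\le\ell\le F$, and we take $\psi_t=F-\ell$.

$(iii)\Rightarrow(i)$ follows from Lemma~\ref{lem:obstruction}.
\end{pf}

The next lemma replaces all conditions at the boundary of $U$. The difficulty is that the weight $\psi^{p-1}$ need not be $P$-integrable.

\begin{lem}\label{lem:touch}
Let $r\ge r_F$, let $P$ be admissible, and let $S\subset U$ be a Borel set with $P(S)=1$. If $\psi$ minimizes $\E\,\psi(X)^p$ over $\G$, then $\psi=\phi_x$ for some $x\in\conv S$.
\end{lem}

\begin{pf}
By {\bf P1}, it is enough to rule out that $\psi>0$ on $\conv S$. Assume this holds. Let $\nu=\psi^{p-1}\mathbf 1_S\cdot P$, a possibly infinite measure, and let $\mathcal N$ be the vector space of $\nu$-integrable affine functions.

\step1{for each $y\in\conv S$, some $A\in\mathcal N$ has $A(y)<0$ and $\int A\,\dd\nu\ge0$} Let $\psi_t$ be given by Theorem~\ref{thm:convex}$(iii)$ with $\psi_0=\psi$ and $\psi_1=\phi_y$. For $t\in(0,1)$, set
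\[
A_t=\frac{\psi_t-\psi}{t},\qquad D_t=\frac{\psi_t^p-\psi^p}{t}.
\]
The function $A_t$ is affine. Since $s\mapsto s^{1/p}$ is convex, $\psi_t\le(1-t)\psi+t\phi_y$. So $A_t\le\phi_y-\psi$ on $U$, and in particular $A_t(y)\le-\psi(y)<0$. By {\bf P3}, along some sequence $t_k\to0$, $A_{t_k}$ converges to an affine function $A$ or tends to $-\infty$ on $U$.

Now $D_t\le\phi_y^p-\psi^p$, which is $P$-integrable, and $\E D_t(X)\ge0$ by minimality. Fatou's lemma gives $\E\limsup_kD_{t_k}(X)\ge0$. As $D_t\le p\,\psi^{p-1}A_t$ on $S$, this excludes the limit $-\infty$. Hence $D_{t_k}\to p\,\psi^{p-1}A$ on $S$. This limit is bounded above by an integrable function and has a nonnegative integral. Therefore $A\in\mathcal N$ and $\int A\,\dd\nu\ge0$, while $A(y)<0$.

\step2{a barycentre} Let $e:U\to\R^k$ be the affine map whose coordinates are a basis of $\mathcal N$. The mean of an integrable random vector in $\R^k$ lies in the convex hull of any set that carries its law. Applied to $\psi(X)^{p-1}e(X)$, this gives finitely many $\xi_j\in S$ and convex weights $\lambda_j$ with
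\[
\int e\,\dd\nu=\sum_j\lambda_j\psi(\xi_j)^{p-1}e(\xi_j)=c\,e(y_*),\qquad c=\sum_j\lambda_j\psi(\xi_j)^{p-1}>0,
\]
for some $y_*\in\conv S$. So $\int A\,\dd\nu=cA(y_*)$ for all $A\in\mathcal N$. This contradicts Step~1 at $y=y_*$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:main}}

\step0{existence} Let $r\ge r_F$. By {\bf P3} and Lemma~\ref{lem:touch}, $(r,\phi)$-means exist, and they correspond exactly to the minimizers over $\G$. They lie in $\conv S$ for every Borel set $S\subset U$ with $P(S)=1$.

\step1{uniqueness for $r>r_F$} Let $x_0$ and $x_1$ be two means, and let $q=r_F/2<p$. Theorem~\ref{thm:convex}, applied at the exponent $r_F$, gives a gap $\psi$ with $\psi^q\le\frac12(\phi_{x_0}^q+\phi_{x_1}^q)$. Since $s\mapsto s^{p/q}$ is strictly convex,
\[
\psi^p\le\tfrac12\big(\phi_{x_0}^p+\phi_{x_1}^p\big),
\]
with strict inequality outside $S=\{\phi_{x_0}=\phi_{x_1}\}$. By minimality, $P(S)=1$. The set $S$ is convex, so $x_0\in S$ by Step~0. This means $\phi(x_0,x_1)=0$, that is $x_0=x_1$.

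\step2{the master equation} Since $r>r_F\ge1$, the mean solves \eqref{eq:master} by {\bf P5}. Conversely, let $x$ be a solution and let $y\in U$. By \eqref{eq:interp} and {\bf P4}$(b)$, there is a linear form $L$ with $\phi_x-\phi_x^{1-p}\phi_y^p\le L(\cdot-x)$ on $U$. Hence
\[
\phi(\xi,x)^p-\phi(\xi,y)^p\le\phi(\xi,x)^{p-1}L(\xi-x),\qquad\xi\in U,
\]
where the right-hand side is $0$ at $\xi=x$. Integration gives $G_{r,1}(x)\le G_{r,1}(y)$. This proves $(a)$.

\step3{non-uniqueness for $r<r_F$} Take $\xi_1,\dots,\xi_m,x,y,t$ from Lemma~\ref{lem:obstruction}, and put $g=(1-t)\phi_x^p+t\phi_y^p$. Let $K\subset U$ be a compact convex neighbourhood of the $\xi_i$, and let $P_1,\dots,P_m$ be distributions on $K$. Suppose that each mixture $\sum_i\lambda_iP_i$ has a single mean $z(\lambda)$. By {\bf P2} and compactness, $z$ is a continuous map from the simplex to $K$. The sets
\[
D_i=\Big\{\lambda:\ \int\phi_{z(\lambda)}^p\,\dd P_i\le\int g\,\dd P_i\Big\}
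\]
are therefore closed. Minimality gives $\sum_i\lambda_i\int\phi_{z(\lambda)}^p\,\dd P_i\le\sum_i\lambda_i\int g\,\dd P_i$, so each $\lambda$ lies in some $D_i$ with $\lambda_i>0$. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} states that closed sets with this covering property have a common point. Thus some $z\in K$ satisfies
\[
\int\phi_z^p\,\dd P_i\le\int g\,\dd P_i\qquad\text{for all }i .
\]
For $P_i=\delta_{\xi_i}$, this contradicts Lemma~\ref{lem:obstruction}. Now let $P_i$ have a smooth density supported in the ball of radius $\ve$ around $\xi_i$. If uniqueness held for all mixtures along a sequence $\ve\to0$, a limit of the corresponding points $z$ would give the same contradiction. Since means exist by {\bf P2}, this proves $(b)$.

\step4{the case $r=r_F$} Let $x_0\ne x_1$ be two means. We show that the supremum in \eqref{eq:kappa} is attained. Let $S={\rm supp}(P)\cap U$. For $t\in(0,1)$, the gap $\psi_t$ that Theorem~\ref{thm:convex}$(iii)$ associates with $\phi_{x_0}$ and $\phi_{x_1}$ is a minimizer. So $\psi_t=\phi_{x_t}$ with $x_t\in\conv S$, and
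\begin{equation}\label{eq:flat}
\phi(\xi,x_t)^p=(1-t)\phi(\xi,x_0)^p+t\phi(\xi,x_1)^p
\end{equation}
for $P$-almost every $\xi$, hence for all $\xi\in S$ by continuity.

We now restrict $F$ to the affine hull of $S$, and take gradients within it. This changes neither $\phi$ nor $\ip\cdot\cdot_x$ there. The set $S$ contains an affine basis, and the right-hand side of \eqref{eq:flat} is positive. So the affine function $F-\phi_{x_t}$, and with it its slope $y_t=\nabla F(x_t)$, is smooth in $t\in(0,1)$ and continuous on $[0,1]$. Since $\nabla F$ is a $C^1$ diffeomorphism onto its image, $t\mapsto x_t$ is $C^1$ and nonconstant on $(0,1)$. Choose $t$ such that $v=\dot x_t\neq0$ and $x=x_t$ is not an atom of $P$. At this $t$,
\[
\partial_t\phi(\xi,x_t)=-\ip v{\xi-x}_x,\qquad\partial_t^2\phi(\xi,x_t)=|v|_x^2-\ip{\ddot y_t}{\xi-x}.
\]
By \eqref{eq:flat}, $\phi\,\partial_t^2\phi=(1-p)(\partial_t\phi)^2$ for $\xi\in S$. That is,
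\[
2(1-p)R_{x,v}(\xi)=|v|_x^2-\ip{\ddot y_t}{\xi-x},\qquad\xi\in S\setminus\{x\}.
\]
By Step~0, $x\in\conv(S\setminus\{x\})$. So some simple $Z$ with values in $S\setminus\{x\}$ has mean $x$, and $\E R_{x,v}(Z)=|v|_x^2/(2-r)=\kappa_F|v|_x^2$. This proves $(c)$.\hfill$\Box$

\head{Practitioner's corner.} For a finite data set, $r_F\le r<2$ and $\ve>0$, Lemma~\ref{lem:weisz} shows that the iteration $x\mapsto\tau(x)$ converges from every starting point to the global minimizer of $\sum_ic_i(\phi(\xi_i,x)+\ve)^{p}$. Restarts are unnecessary in the centroid step of the corresponding clustering algorithm.

\section{Optimal $(r,\phi_F)$-quantization at levels $n\ge2$}\label{sec:levels}

\begin{thm}[Existence]\label{thm:levels}
Let $r_F\le r<2$, let $P$ be admissible, and let $n\ge1$.

\smallskip\noindent$(a)$ There is an optimal $n$-quantizer in $U^n$.

\smallskip\noindent$(b)$ Assume that the support of $P$ has at least $n$ points in $U$. Then every optimal $n$-quantizer has distinct components, and all cells of its Voronoi partitions have positive mass. If moreover $r>r_F$, then $P$-almost every point has a single nearest codeword, and
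\begin{equation}\label{eq:mastern}
\int_{C_i}\phi(\xi,x_i)^{p-1}(\xi-x_i)\,P(\dd\xi)=0,\qquad i=1,\dots,n .
\end{equation}
\end{thm}

\begin{pf}
$(a)$ By {\bf P3}, let $(\psi_1,\dots,\psi_n)$ minimize $\E\min_i\psi_i(X)^p$ over $\G^n$. Take a Borel partition $(C_i)$ with $\psi_i=\min_j\psi_j$ on $C_i$. If $P(C_i)>0$, then $\psi_i$ minimizes $\int_{C_i}\psi^p\,\dd P$ over $\G$. Lemma~\ref{lem:touch}, applied to $P(\cdot\,|\,C_i)$, gives $\psi_i=\phi_{x_i}$ with $x_i\in U$. If $P(C_i)=0$, we replace $\psi_i$ by any $\phi_{x_i}$ without increasing the functional. The resulting $n$-tuple is optimal.

$(b)$ Suppose that $P(C_i)=0$ in some Voronoi partition. Moving $x_i$ to a point of the support distinct from the other codewords then strictly lowers the distortion, which is impossible. In particular the components are distinct, since otherwise some partition has an empty cell.

Each $x_i$ is a mean of $P(\cdot\,|\,C_i)$, so \eqref{eq:mastern} holds for every Voronoi partition when $r>r_F$. Let $B$ be the set where $x_i$ and $x_j$, $i\ne j$, are both nearest. Assign $B$ first to $C_i$, then to $C_j$, and subtract the two equations for $x_i$. This gives
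\[
\int_B\phi(\xi,x_i)^{p-1}(\xi-x_i)\,P(\dd\xi)=0 .
\]
The linear part of the affine function $\phi_{x_j}-\phi_{x_i}$ maps $\xi-x_i$ to $-\phi(x_i,x_j)<0$ for every $\xi\in B$. Hence $P(B)=0$.
\end{pf}

\head{Remark} ({\em The range cannot be enlarged in general}). Let $F(x)=x^a$ on $(0,\infty)$ with $a\ge2$. We show in Section~\ref{sec:ex} that $r_F=2-2/a$, which takes every value in $[1,2)$. For $r<r_F$, existence already fails at level one.

Indeed, let $P(\dd\xi)=\eta\,\xi^{\eta-1}\dd\xi$ on $(0,1)$, with $\eta>0$. Then $G_{r,1}(x)\to\E X^{ap}$ as $x\to0$, and
\[
G_{r,1}(x)-\E X^{ap}=\eta\,x^{ap+\eta}\int_0^{1/x}f(s)\,s^{\eta-1}\dd s,\qquad f(s)=(s^a-as+a-1)^p-s^{ap}.
\]
The function $f$ is positive on $[0,1-1/a)$ and negative on $(1-1/a,\infty)$. It is $O(s^{1-a(1-p)})$ at infinity, where $a(1-p)>1$. So $\int_0^\infty f(s)s^{\eta-1}\dd s=(a-1)^p/\eta+O(1)$ is positive for small $\eta$, and then so are all the partial integrals. The infimum of $G_{r,1}$ is not attained.

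\section{The critical exponent of the usual divergences}\label{sec:ex}

\subsection{Generators on an interval}

\begin{prop}\label{prop:1d}
Let $d=1$. Then $r_F=1$ if and only if $(F'')^{-1/3}$ is concave on $U$. Every admissible distribution has a unique median if and only if $(F'')^{-1/3}$ is strictly concave.
\end{prop}

\begin{pf}
Put $w=F''$. Suppose that $w^{-1/3}$ is concave, and fix $x\in U$. There is $b\in\R$ with $w(x+s)^{-1/3}\le w(x)^{-1/3}(1+bs)$ whenever $x+s\in U$. Integrating $w(x+s)\ge w(x)(1+bs)^{-3}$ twice gives
\begin{equation}\label{eq:osc}
\phi(x+\delta,x)\ge\frac{w(x)\,\delta^2}{2(1+b\delta)} .
\end{equation}
So $R_{x,v}(x+\delta)\le1+b\delta$ when $|v|_x=1$, and $\kappa_F=1$. Under strict concavity, \eqref{eq:osc} is strict for $\delta\ne0$. The supremum in \eqref{eq:kappa} is then not attained, and medians are unique by Theorem~\ref{thm:main}$(c)$.

Conversely, let $\kappa_F=1$. By {\bf P6} we may mollify and assume that $F$ is smooth, since concavity passes to the limit. For $|v|_x=1$ and $\delta\to0$,
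\[
R_{x,v}(x+\delta)=1-\frac{w'}{3w}\,\delta+\Big(\frac{w'^2}{9w^2}-\frac{w''}{12w}\Big)\delta^2+o(\delta^2).
\]
Taking $Z=x\pm\delta$ gives $4w'^2\le3ww''$, which means $(w^{-1/3})''\le0$.

If $w^{-1/3}$ is not concave, then $r_F>1$, and Theorem~\ref{thm:main}$(b)$ gives non-unique medians. If it is concave but not strictly so, it equals an affine function $B$ on some segment $[\alpha,\beta]$. There,
\[
\phi(\xi,x)=\frac{(\xi-x)^2}{2B(x)^2B(\xi)} .
\]
Give $\alpha$ and $\beta$ masses proportional to $B(\beta)\sqrt{B(\alpha)}$ and $B(\alpha)\sqrt{B(\beta)}$. Then $G_{1,1}$ is constant on $[\alpha,\beta]$, and by {\bf P2} every point of this segment is a median.
\end{pf}

Inequality \eqref{eq:osc} is of the type used to prove Pinsker's inequality and its analogues for $f$-divergences; see \cite{Gilardoni}.

\head{Examples in one dimension.}
\begin{enumerate}
\item {\em Kullback--Leibler, Itakura--Saito, logistic, and $x^a$ with $1<a<2$.} Up to a constant, $(F'')^{-1/3}$ is $x^{1/3}$, $x^{2/3}$, $(x(1-x))^{1/3}$ and $x^{(2-a)/3}$ respectively. So $r_F=1$, and medians are unique.
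\item {\em $F(x)=x^a$ on $(0,\infty)$, $a\ge2$.} For $|v|_x=1$ and $\xi\neq x$,
\[
R_{x,v}(\xi)=\frac{w(x)}{2\int_0^1(1-s)\,w(x+s(\xi-x))\,\dd s}.
\]
This is nonincreasing in $\xi$ and tends to $a/2$ as $\xi\to0$. A variable $Z$ with values $\ve$ and $1/\ve$ and mean $1$ approaches this bound as $\ve\to0$. So $\kappa_F=a/2$ and $r_F=2-2/a$.
\item {\em Exponential $e^x$, SoftPlus $\log(1+e^x)$ and soft butterfly $\log\cosh x$ on $\R$.} Since $F'$ is bounded below, $\phi(x-L,x)=O(L)$ as $L\to\infty$. Taking $Z=x\pm L$ gives $\kappa_F=\infty$. So $r_F=2$, and uniqueness fails for every $r<2$.
\end{enumerate}

\subsection{Generators in higher dimension}

By {\bf P6}, the exponents above carry over to the additive generators $\sum_if(x_i)$. Also, if $r_F=1$, then Proposition~\ref{prop:1d} applies to $F$ on every line. A positive concave function on $\R$ is constant, so on $U=\R^d$ one has $r_F=1$ only for quadratic $F$. On cones and simplices there are many more examples.

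\begin{prop}\label{prop:joint}
If $\phi$ is jointly convex on $U\times U$, then $r_F=1$. If moreover $F$ is not quadratic on any nondegenerate segment, the supremum in \eqref{eq:kappa} is not attained.
\end{prop}

\begin{pf}
The function $(y,\delta)\mapsto|\delta|_y^2=\lim_{\ve\to0}2\phi(y+\ve\delta,y)/\ve^2$ is jointly convex. Fix $x$ and $v\neq0$, and put $u=\nabla^2F(x)v$. Then
\[
\gamma(y)=\ip{\nabla^2F(y)^{-1}u}{u}=\sup_\delta\big(2\ip u\delta-|\delta|_y^2\big)
\]
is concave, as observed in \cite{BB}. For $\xi=x+\delta\neq x$, the function $q(s)=|\delta|^2_{x+s\delta}$ is convex on $[0,1]$. The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:third}
\ip u\delta^2\le\gamma(x+\delta/3)\,q(1/3),\qquad q(1/3)\le\int_0^12(1-s)q(s)\,\dd s=2\phi(\xi,x).
\end{equation}
Hence $R_{x,v}(\xi)\le\gamma(x+\delta/3)$. By concavity, $\E R_{x,v}(Z)\le\gamma(x)=|v|_x^2$ whenever $\E Z=x$.

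If equality holds, both inequalities in \eqref{eq:third} are equalities for some $\delta\ne0$. The second forces $q$ to be affine, and the first gives $\ip u\delta\ne0$. The function $\gamma(x+s\delta)-\ip u\delta^2/q(s)$ is then concave and nonnegative on $[0,1]$, and it vanishes at $s=1/3$. So it vanishes identically, and $1/q$ is concave. Thus $q$ is constant, and $F$ is quadratic on $[x,\xi]$.
\end{pf}

\begin{thm}\label{thm:usual}
Let $U$ be the cone of positive definite (real symmetric or complex Hermitian) matrices of a given size. Let $F(\xi)=\tr(\xi\log\xi)$ or $F(\xi)=-\log\det\xi$. Then $r_F=1$, and for every $r\in[1,2)$ each admissible distribution has exactly one $(r,\phi)$-mean. The same holds for the restriction of $F$ to the intersection of $U$ with an affine subspace, when this intersection has positive dimension.
\end{thm}

The restrictions include the relative entropy on faithful quantum states, the Kullback--Leibler divergence on the open orthant or simplex, and the Itakura--Saito divergence.

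\begin{pf}
By Theorem~\ref{thm:main}, it is enough to show that $\E R_{x,v}(Z)<|v|_x^2$ for $v\ne0$ and every simple $Z$ with mean $x$. This property passes to restrictions.

For $F(\xi)=\tr(\xi\log\xi)$, we have $\phi(\xi,x)=\tr(\xi\log\xi-\xi\log x-\xi+x)$, which is jointly convex \cite{Lindblad}. Suppose that $F$ is quadratic on a segment. By analyticity, it is quadratic on the whole intersection of $U$ with the corresponding line. This intersection has a singular matrix as an endpoint. As $x$ tends to that endpoint along the line, with $\xi$ fixed on the line, $\phi(\xi,x)$ would stay bounded, whereas $-\tr(\xi\log x)\to+\infty$. So Proposition~\ref{prop:joint} applies.

For $F=-\log\det$, invariance under congruence lets us take $x=I$, so that $\ip vv_I=\tr v^2$. Let $\xi=I+\delta\ne I$, and work in a basis in which $\delta$ is diagonal, with entries $\delta_i>-1$. The strict form of \eqref{eq:osc} for $-\log$, with $b=2/3$, gives
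\[
2\phi(\xi,I)=2\sum_i\big(\delta_i-\log(1+\delta_i)\big)>\sum_i\frac{\delta_i^2}{1+2\delta_i/3}.
\]
By the Cauchy--Schwarz inequality and $v_{ii}^2\le(v^2)_{ii}$,
\[
\ip v\delta_I^2=\Big(\sum_iv_{ii}\delta_i\Big)^2\le\tr\big(v^2(I+\tfrac23\delta)\big)\sum_i\frac{\delta_i^2}{1+2\delta_i/3}.
\]
Hence $R_{I,v}(I+\delta)<\tr(v^2(I+\frac23\delta))$, and this also holds for $\delta=0$. The right-hand side is affine in $\delta$, so taking expectations concludes the proof.
\end{pf}

With $p=1/2$, inequality \eqref{eq:interp} becomes a bound on the Holevo quantity, and in the commutative case on mutual information.

\begin{cor}
Let $\rho_1,\dots,\rho_m,\sigma$ be positive definite density matrices, let $(q_i)$ be a probability vector, and let $\bar\rho=\sum_iq_i\rho_i$. With $D$ the relative entropy,
\[
\sum_iq_i\,D(\rho_i\|\bar\rho)\le\sum_iq_i\sqrt{D(\rho_i\|\bar\rho)\,D(\rho_i\|\sigma)} .
\]
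\end{cor}

By the Cauchy--Schwarz inequality, this strengthens the classical bound by $\sum_iq_iD(\rho_i\|\sigma)$. The proof of Lemma~\ref{lem:obstruction} shows that the exponents $(\frac12,\frac12)$ cannot be replaced by $(1-p,p)$ with $0<p<\frac12$.

\head{Practitioner's corner} ({\em The order of the arguments matters}). On the orthant, the reversed Kullback--Leibler loss $\phi(x,\xi)$ is the Bregman divergence of $\sum_ie^{y_i}$ evaluated at $(\log\xi,\log x)$. Its critical exponent is $2$. Uniqueness thus holds for all $r\in[1,2)$ in one order, and fails for every $r<2$ in the other.

\section{Dimension $d=1$: $\log$-concave distributions}\label{sec:line}

\subsection{Main result}

Let $U=\R$ and $1\le r<2$. We call $x_1<\dots<x_n$ a {\em stationary $n$-quantizer} if its cells have positive mass and \eqref{eq:mastern} holds.

\begin{thm}[Rigidity of Trushkin's theorem for $r<2$]\label{thm:trushkin}
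Let $F\in C^4(\R)$ with $F''>0$, and let $r\in[1,2)$. The following are equivalent.

\smallskip\noindent$(i)$ Every compactly supported $\log$-concave density has exactly one stationary $n$-quantizer, for every $n\ge1$.

\smallskip\noindent$(ii)$ The same holds for $n=1$ and $n=2$.

\smallskip\noindent$(iii)$ $\log F''$ is affine. That is, up to an affine function and a positive factor, $F(x)=x^2$ or $F(x)=e^{bx}$ with $b\neq0$.
\end{thm}

We will see that level two forces $F''$ to be $\log$-concave, and that level one then forces it to be $\log$-affine.

\subsection{The toolbox}

A compactly supported density has an optimal $n$-quantizer by {\bf P2}. Its components are distinct and its cells have positive mass, by the first argument in the proof of Theorem~\ref{thm:levels}$(b)$. So it is stationary, by \eqref{eq:grad}. To disprove uniqueness, it is therefore enough to find a stationary quantizer that is not a local minimum.

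Put $w=F''$ and $W(x,s)=\int_0^1(1-u)\,w(x+us)\,\dd u$, so that $\phi(x+s,x)=s^2W(x,s)$. Define
\[
k(x,s)=s\,\phi(x+s,x)^{p-1}=\sgn(s)|s|^{r-1}W(x,s)^{p-1},\qquad\mu(x,s)=\partial_x\log W(x,s).
\]
The function $\mu$ is $C^1$, with $\mu(x,0)=(\log w)'(x)$ and $\partial_s\mu(x,0)=\frac13(\log w)''(x)$. The boundary between two neighbouring codewords $x_1<x_2$ is
\[
t(x_1,x_2)=\int_{x_1}^{x_2}s\,w(s)\,\dd s\Big/\int_{x_1}^{x_2}w(s)\,\dd s,
\]
which is strictly increasing in each variable.

On a cell $[\alpha,\beta]$ where the density is $e^{\lambda\xi}$, the integral in \eqref{eq:mastern} is
\[
S(x,\alpha,\beta)=\int_{\alpha-x}^{\beta-x}k(x,s)\,e^{\lambda(x+s)}\dd s .
\]
It is $C^1$ for $\alpha<x<\beta$, with $\partial_\alpha S=|k(x,\alpha-x)|e^{\lambda\alpha}$ and $\partial_\beta S=k(x,\beta-x)e^{\lambda\beta}$. Since $\partial_xk=(p-1)\mu k$, at any point where $S=0$ we have
\begin{equation}\label{eq:Q}
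\partial_xS=Q-\partial_\alpha S-\partial_\beta S,\qquad Q=(1-p)\int_{\alpha-x}^{\beta-x}k(x,s)\big(\mu(x,0)-\mu(x,s)\big)e^{\lambda(x+s)}\dd s .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:trushkin}}

The implication $(i)\Rightarrow(ii)$ is trivial. Steps 1 and 2 prove $(ii)\Rightarrow(iii)$.

\step1{if $\log w$ is not concave, uniqueness fails at level two} After a translation, assume that $c=(\log w)''(0)>0$. Take $x_1=-\ve$ and $x_2=\ve$, and let $t_\sigma=t(x_1+\sigma,x_2+\sigma)$. Then $t_0=O(\ve^2)$. Writing ${\rm Cov}$ for the covariance under the law proportional to $w$ on $[-\ve,\ve]$, the derivative of $t_\sigma$ at $\sigma=0$ is
\[
\dot t_0=1+{\rm Cov}\big(s,(\log w)'(s)\big)=1+\frac{c\,\ve^2}3+o(\ve^2).
\]

The function
\[
\Phi(\theta)=\int_{-1}^\infty\sgn(s)|s|^{r-1}e^{-\theta s}\dd s,\qquad\theta>0,
\]
is strictly decreasing and tends to $-\infty$. Also
\[
\Phi(1/2)\ge\int_1^\infty e^{-s/2}\dd s-\int_0^12\sinh(s/2)\,\dd s>0 .
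\]
So $\Phi$ has a unique zero $\theta_r$, and $\theta_r>\frac12\ge1-p$.

Let $h(\xi)=e^{-\theta_2(\xi-t_0)/\ve}$ on $[t_0,1]$ and $h(\xi)=e^{\theta_1(\xi-t_0)/\ve}$ on $[-1,t_0]$. Put $W_0=W(0,0)$. By dominated convergence, for each $\theta>0$,
\[
\ve^{-r}\,W_0^{1-p}\int_{t_0-\ve}^{1-\ve}k(\ve,s)\,e^{-\theta s/\ve}\dd s\longrightarrow\Phi(\theta)\qquad(\ve\to0),
\]
and the left-hand side is continuous and decreasing in $\theta$. So for small $\ve$ we can choose $\theta_2$, tending to $\theta_r$, such that \eqref{eq:mastern} holds in the right cell. We choose $\theta_1\to\theta_r$ in the same way. Then $h$ is $\log$-concave, and $(x_1,x_2)$ is stationary for the normalization of $h$.

Let $S_i(\sigma)$ be the integral in \eqref{eq:mastern} for $h$ and the quantizer $(x_1+\sigma,x_2+\sigma)$. The kink of $h$ at $t_0$ affects it only by $O(\sigma^2)$. Hence \eqref{eq:Q}, multiplied by the constant that makes $h(t_0)=1$, gives
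\[
S_2'(0)=Q-\partial_\beta S+(\dot t_0-1)\,\partial_\alpha S .
\]
Here $\partial_\beta S$ is exponentially small in $1/\ve$, and $\partial_\alpha S\sim W_0^{p-1}\ve^{r-1}$. By dominated convergence,
\[
Q\sim-(1-p)\,\frac c3\,W_0^{p-1}\ve^{r+1}\int_{-1}^\infty|s|^re^{-\theta_r(s+1)}\dd s .
\]
An integration by parts, together with $\Phi(\theta_r)=0$, shows that the last integral equals $1/\theta_r$. Therefore
\[
S_2'(0)=\frac c3\,W_0^{p-1}\ve^{r+1}\Big(1-\frac{1-p}{\theta_r}+o(1)\Big)>0
\]
for small $\ve$. Reflection gives $S_1'(0)>0$ as well. By \eqref{eq:grad}, the function $\sigma\mapsto G_{r,2}(x_1+\sigma,x_2+\sigma)$ is strictly decreasing for small $\sigma\ge0$. So $(x_1,x_2)$ is not a local minimum.

\step2{if $\log w$ is concave and not affine, uniqueness fails at level one} Fix $x$ with $(\log w)''(x)<0$. The number $\mu(x,s)$ is the average of $(\log w)'(y)$ over the segment between $x$ and $x+s$, with weight $|x+s-y|\,w(y)$. These weights increase with $s$ in the likelihood ratio order. So $\mu(x,\cdot)$ is nonincreasing, and it has a negative derivative at $0$. Thus $\sgn(s)(\mu(x,0)-\mu(x,s))$ is nonnegative, and it is at least some $c_0>0$ for $|s|\ge1$.

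On each half-line, $\phi(x+s,x)$ is an increasing function of $|s|$. It is also $\log$-concave in $|s|$, being a convolution of $\log$-concave functions. Consequently there are $\rho_\pm\in[0,\infty)$ such that
\[
\frac{\partial}{\partial|s|}\log|k(x,s)|\longrightarrow-\rho_\pm\qquad(s\to\pm\infty).
\]

The integral $\int_{-L}^Lk(x,s)e^{\lambda s}\dd s$ increases from $-\infty$ to $+\infty$ with $\lambda$. Let $\lambda_L$ be its zero. For fixed $\lambda>\rho_+$, the integral over $(0,\infty)$ diverges and the one over $(-\infty,0)$ converges. Hence $\limsup_{L\to\infty}\lambda_L\le\rho_+$. Likewise $\liminf_{L\to\infty}\lambda_L\ge-\rho_-$.

Put $f_L(s)=|k(x,s)|e^{\lambda_L(x+s)}$, and fix $\eta>0$ with $2\eta<(1-p)c_0$. There is $D\ge1$ such that, for all large $L$, the logarithmic derivative of $f_L$ with respect to $|s|$ is at most $\eta$ on $D\le|s|\le L$. For the cell $[x-L,x+L]$ and large $L$, this gives
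\[
\partial_\alpha S+\partial_\beta S=f_L(-L)+f_L(L)\le2\eta\int_{D\le|s|\le L}f_L(s)\,\dd s<Q .
\]
So $\partial_xS>0$ by \eqref{eq:Q}. For the density proportional to $e^{\lambda_L\xi}$ on $[x-L,x+L]$, the point $x$ is therefore stationary and is not a local minimum.

\step3{$(iii)\Rightarrow(i)$} This is a monotonicity argument of the classical kind \cite{Trushkin,Kieffer}. When $\log w$ is affine, $k(x,\cdot)$ is a positive multiple of $k_0=k(0,\cdot)$, and $t(x_1+\sigma,x_2+\sigma)=t(x_1,x_2)+\sigma$.

Let $h$ be a $\log$-concave density with support $[\alpha,\beta]$. Suppose that $x\neq x'$ are two stationary $n$-quantizers. Denote their cell boundaries by $(t_i)$ and $(t_i')$, with $t_0=t_0'=\alpha$ and $t_n=t_n'=\beta$. Exchanging $x$ and $x'$ if needed, $\sigma=\max_i(x_i'-x_i)$ is positive. Let $i$ be the largest index at which this maximum is attained. Then $t'_{i-1}\le t_{i-1}+\sigma$ and $t_i'<t_i+\sigma$. Set
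\[
g(s)=\big(h\mathbf 1_{(t_{i-1},t_i)}\big)(x_i+s),\qquad\tilde g(s)=\big(h\mathbf 1_{(t'_{i-1},t'_i)}\big)(x_i+\sigma+s).
\]
Stationarity gives $\int k_0g=\int k_0\tilde g=0$, so $0$ is interior to both supports. By $\log$-concavity and the position of the endpoints, $\tilde g/g$ is nonincreasing on $\{g+\tilde g>0\}$, with values in $[0,\infty]$. It vanishes near the right end of the support of $g$. With $c=\tilde g(0)/g(0)>0$, the function $k_0(\tilde g-cg)$ is thus nonpositive, and negative on an interval. But its integral is zero, a contradiction.\hfill$\Box$

\head{Remark.} Step~1 is local, so it applies on any interval $U$ containing a point where $(\log F'')''>0$. It also applies when $r=2$, in which case $Q=0$. For the Kullback--Leibler, Itakura--Saito and logistic divergences, and for each $r\in[1,2]$, some $\log$-concave density therefore has several stationary $2$-quantizers, although all means are unique. In particular, the $\log$-convex alternative in Theorem~8.1 of \cite{BP} cannot hold as stated. The $\log$-concave case of that theorem is not affected.

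\end{document}
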